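# Tuning without Noise: Seed Secrecy and the Differential Privacy of Exact Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison-based post-training reduces a dataset of $s$ records to $b$ comparison bits. For their method BBoxER, Labiad et al. bound by $O(b/\sqrt s)$ the probability that one vote changes the result, and note that this falls short of differential privacy. We study how far such a guarantee can be improved when the bits are exact comparisons of empirical losses.

If the seed and the bits are public, every algorithm that estimates a mean in the unit ball of $\mathbb R^d$ to small error $\alpha$ has $\delta=\Omega\big(\min\{1,\,d/(s\alpha\sqrt{\log(2+b/d)})\}\big)$, for every $\varepsilon$. This is tight up to the logarithm.

If the seed and the intermediate models are secret, the randomly initialized (1+1) evolution strategy with clipped step sizes is differentially private, with no noise added to its comparisons or its output. This holds for smooth losses with bounded gradient differences that are either strongly convex in high enough dimension or compared with a sufficient-decrease margin. With the one-fifth rule, and $d$ above a polylogarithmic threshold, it estimates a mean from $\tilde O(\sqrt d/(\alpha\varepsilon))$ records. Up to logarithms, this is optimal among all private algorithms with $\delta=o(1/s)$.

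## 1 Introduction

Black-box optimizers can adapt a model without gradients. BBoxER [1] uses only the outcomes of comparisons between candidate models, so the final model is a function of a random seed and a short *trace* of bits. Its authors derive generalization and robustness bounds from this bottleneck, and report experiments in which membership inference fails.

The formal protection of a single record is much weaker. For majority votes over independent preferences, [1, App. F.1] obtains $\varepsilon=0$ and $\delta=O(b/\sqrt s)$, and observes that this does not suffice for differential privacy (DP). A useful guarantee needs $\delta\ll 1/s$. One could obtain it by adding noise to each comparison. We ask what is possible when the comparisons stay exact.

A negative answer would be natural. An exact comparison is a deterministic test that one record can flip, and the random directions of zeroth-order gradient descent do not make that method private [4]. We show that the answer depends on who knows the seed.

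**Our contributions.** All results concern comparisons of average losses.

- **A lower bound for every algorithm with a public seed.** In mean estimation to small error $\alpha$, some change of one record alters the trace with probability $\tilde\Omega(\min\{1,d/(s\alpha)\})$ (Theorem 1). At error $s^{-1/2}$ and the budget $b=\tilde\Theta(d)$ of bisection, the form $b/\sqrt s$ is therefore optimal up to logarithms.

- **Differential privacy with a secret seed.** Under smoothness and a curvature condition, the trace and final model of the (1+1) evolution strategy are jointly private (Theorem 2). The privacy loss scales as $\sqrt b/s$, is inversely proportional to the smallest step size, and is polylogarithmic in $1/\delta$. The theorem covers the OneFifth optimizer of [1], once it is randomly initialized and its step size is clipped.

- **Near-optimal accuracy.** In high dimension, this optimizer matches the lower bound for private mean estimation up to logarithms (Corollary 1). For bounded smooth nonconvex losses, a version with a margin attains the rate of DPZero [2], and its generalization bound is polylogarithmic in the budget (Corollary 2).

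## 2 Background and Related Work

**Private zeroth-order optimization.** Zhang et al. [2] and Tang et al. [3] add noise to finite differences, and ask whether the random search directions would suffice alone. Gupta, Razaviyayn and Sharan [4] answer negatively for projected zeroth-order gradient descent. DP-ES [5] makes an evolution strategy private by adding Gaussian noise to its scores. Intrinsic privacy has also been studied in distributed optimization [6, 7], for estimators built from numerical loss values. We know of no earlier DP guarantee with negligible $\delta$ for an evolution strategy with exact selection.

**Privacy from hidden randomness.** Blocki et al. [8] showed that a secret Johnson–Lindenstrauss projection is itself private on well-conditioned inputs. Theorem 2 is in that spirit. The idea of spreading a discrepancy over hidden Gaussian steps comes from privacy amplification by iteration [9]; see [10] for noisy zeroth-order methods. Those analyses concern Lipschitz updates followed by additive noise. Selection is discontinuous and needs a different argument.

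**Stability with a shared seed.** Hopkins et al. [11] relate replicable mean estimation to tilings with small surface area. Banihashem et al. [12] prove a lower bound for replicably answering threshold problems chosen by an adversary. In Theorem 1 the algorithm chooses its own comparisons. The geometric step in its proof is a finite-width version of the isoperimetric bound for polytopes of Ball, Böröczky and Naor [13], which rests on results of Lindelöf, Carl–Pajor and Gluskin.

**Convergence of evolution strategies.** Our accuracy proof for the one-fifth rule adapts the potential method of Akimoto, Auger and Glasmachers [14]. Sufficient-decrease margins are standard in direct search [15].

## 3 Methods: Optimization with Exact Comparisons

### 3.1 Comparison algorithms

**Notation.** A dataset $D=(z_1,\dots,z_s)$ has empirical loss $\widehat L(x)=\frac1s\sum_i\ell(x,z_i)$, for $x\in\mathbb R^d$. Two datasets are *neighbors* if they differ in one record. A random output is $(\varepsilon,\delta)$-DP if $P_D(S)\le e^\varepsilon P_{D'}(S)+\delta$ for all neighbors $D,D'$ and all events $S$. The letter $C$ denotes absolute constants that may change from line to line.

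A *comparison algorithm* with budget $b$ draws a seed $\omega$ and makes at most $b$ tests of the form
$$\widehat L(x)+t<\widehat L(x').$$
Each triple $(x,x',t)$ is a measurable function of $\omega$ and the earlier outcomes. The outcomes form the trace $c(\omega,D)$, and the output $\widehat x$ is a function of $(\omega,c)$. Rankings are covered, since a ranking of $b$ models is determined by $b^2$ tests.

### 3.2 The (1+1) evolution strategy

**Algorithm 1.** The inputs are a point $x_{\rm init}$, a margin $\tau\ge0$, a smallest step size $\sigma_0>0$, and a rule computing $\sigma_i$ from $c_1,\dots,c_{i-1}$. None of them depends on the data. The seed consists of independent vectors $\xi_0,\dots,\xi_b\sim\mathcal N(0,I_d)$.

1. Set $X_0=x_{\rm init}+\sigma_0\xi_0$.
2. For $i=1,\dots,b$, set $c_i=\mathbf 1\{\widehat L(X_{i-1}+\sigma_i\xi_i)+\tau\sigma_i^2<\widehat L(X_{i-1})\}$ and $X_i=X_{i-1}+c_i\sigma_i\xi_i$.
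3. Return $\widehat x=X_b$.

For $\tau=0$ this is ordinary elitist selection. The *one-fifth rule*, as used in [1], multiplies the step size by $2$ after an acceptance and by $2^{-1/4}$ after a rejection. Its *clipped* version then projects the step size onto a fixed interval.

## 4 Theoretical analysis

Background results are in Appendix A and proofs in Appendices B–D.

### 4.1 A lower bound for public seeds

In *mean estimation*, records lie in the unit ball and $\ell(x,z)=\frac12\|x-z\|^2$. The minimizer of $\widehat L$ is the empirical mean $\bar z$.

**Theorem 1 (Public seed).** *Let $0<\alpha\le1/360$. Suppose that a comparison algorithm for mean estimation has budget $b$ and satisfies $P_\omega(\|\widehat x-\bar z\|\le\alpha)\ge2/3$ on every dataset of size $s$. Then there are neighbors $D,D'$ with*
$$P_\omega\big(c(\omega,D)\ne c(\omega,D')\big)\ \ge\ \frac1C\min\Big\{1,\ \frac{d}{s\alpha\sqrt{\ln(2+b/d)}}\Big\}.\tag{1}$$
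*If the pair $(\omega,c)$ is $(\varepsilon,\delta)$-DP for any finite $\varepsilon$, then $\delta$ is at least the right side of (1).*

**Tightness.** Locate $\bar z$ in a randomly shifted grid of side $\alpha/\sqrt d$ by bisecting each coordinate. This takes $b=O(d\log(d/\alpha))$ comparisons. Two neighbors fall in different cells with probability at most $\|\bar z-\bar z'\|_1\sqrt d/\alpha\le 2d/(s\alpha)$.

For Algorithm 1, different traces give different linear combinations of the $\xi_i$. The seed and $\widehat x$ thus determine the trace almost surely, and the lower bound on $\delta$ also applies to $(\omega,\widehat x)$.

### 4.2 Differential privacy for secret seeds

**Assumption 1.** Each $\ell(\cdot,z)$ is $C^2$. There are symmetric matrices $A,H$ and positive numbers $G,\beta,\Lambda$ such that, for all $x,z,z'$,
$$\|\nabla\ell(x,z)-\nabla\ell(x,z')\|\le G,\qquad -H\preceq A\preceq\nabla^2\ell(x,z)\preceq H,\qquad \|H\|\le\beta,\qquad \operatorname{tr}H\le\Lambda .$$

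Set $\Gamma=\tau+\frac12\operatorname{tr}A$. A typical mutation of size $\sigma$ is accepted only if its first-order gain is at least about $\Gamma\sigma^2$.

**Theorem 2 (Secret seed).** *There are absolute constants $C_0,C_1$ with the following property. Let Assumption 1 hold, let $0<\delta<1$, and let $k\ge C_0\ln(2b/\delta)$ be an integer. Run Algorithm 1 with $0\le\tau\le\Lambda$ and all step sizes in $[\sigma_0,G/\Lambda]$, and suppose that*
$$\Gamma\ \ge\ C_0\,k^{3/2}\sqrt{\beta\Lambda}.\tag{2}$$
*Let $K\ge1$ bound the number of acceptances in every run; $K=b$ is always allowed. If*
$$\varepsilon:=C_1k^{5/2}\,\frac{G\sqrt K}{s\,\Gamma\sigma_0}\ \le\ 1,$$
*then the pair $(c,\widehat x)$ is $(\varepsilon,\delta)$-DP.*

The proof cannot treat the steps one at a time. An accepted point lies in a sublevel set of $\widehat L$, so neighboring datasets give one-step laws with different supports.

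We use blocks of $k$ acceptances instead. With overwhelming probability, half of the acceptances in a block win by a clear amount. We move the interior points of the block, keeping its endpoints and trace fixed, so that this slack is shared among all its steps. The moved path is then valid for the neighboring dataset too.

This construction needs a gradient that is not too small. Where the gradient is small, condition (2) makes both runs reject everything with high probability.

### 4.3 Accuracy and generalization

In both corollaries, $0<\varepsilon\le1$, $0<\delta<1$ and $k=\lceil C_0\ln(2b/\delta)\rceil$.

**Corollary 1 (One-fifth rule).** *Let Assumption 1 hold with $A=\mu I$, $H=\beta I$ and $\Lambda=\beta d$, where $\mu>0$, and put $\kappa=\beta/\mu$. For $0<\alpha\le1$, run Algorithm 1 with $\tau=0$, the one-fifth rule clipped to $[\sigma_0,G/\Lambda]$, and*
$$\sigma_0=\frac{\alpha G}{30\Lambda},\qquad b=\lceil C\kappa d\ln(2/\alpha)\rceil .$$
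*Suppose that $d\ge4C_0^2\kappa^2k^3$. Then:*

1. *The pair $(c,\widehat x)$ is $(\varepsilon,\delta)$-DP whenever $s\ge C\kappa^{3/2}k^{5/2}\sqrt{d\ln(2/\alpha)}/(\alpha\varepsilon)$.*
2. *If $\widehat L(x_{\rm init})-\min\widehat L\le G^2/\mu$, then $\widehat L(\widehat x)-\min\widehat L\le\alpha^2G^2/\mu$ with probability at least $0.9$.*

**Optimality.** Mean estimation has $\kappa=1$ and $G=2$, and we may take $x_{\rm init}=0$. Corollary 1 then gives error $\sqrt8\,\alpha$ from $\tilde O(\sqrt d/(\alpha\varepsilon))$ records. For $\varepsilon\le1$ and $\delta=o(1/s)$, every $(\varepsilon,\delta)$-DP algorithm has error $\Omega(\min\{1,\sqrt d/(s\varepsilon)\})$ with probability at least $1/3$ on some dataset [16, Lemma 5.1].

At these parameters, Theorem 2 can therefore be improved only by logarithmic factors. By Theorem 1, publishing the seed raises the number of records needed to $\tilde\Omega(d/(\alpha\delta))$, for small $\alpha$ and $\delta$.

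**Corollary 2 (Nonconvex losses).** *Let $\ell$ take values in $[0,1]$ and satisfy Assumption 1 with $A=-H$ and $\Lambda\ge4C_0^2k^3\beta$. Let $0<\alpha\le\min\{G,\sqrt\Lambda\}$, and suppose that*
$$s\ \ge\ Ck^{5/2}\,\frac{G\sqrt\Lambda}{\alpha^2\varepsilon}.$$
*Run Algorithm 1 with $\tau=\Lambda$ and constant step size $\alpha/(3\Lambda)$. Stop at any time $T\le b$ that is independent of the data and the mutations. Then:*

1. *The output $X_T$ is $(\varepsilon,\delta)$-DP.*
2. *If $b\ge900\Lambda/\alpha^2$ and $T$ is uniform on $\{0,\dots,b-1\}$, then $\|\nabla\widehat L(X_T)\|\le\alpha$ with probability at least $0.9$.*
3. *For i.i.d. records with population loss $L$, we have $|\mathbb E[L(X_T)-\widehat L(X_T)]|\le2\varepsilon+\delta$.*

The squared gradient norm is $\tilde O(G\sqrt\Lambda/(s\varepsilon))$, with no dependence on $d$. This is the rate of DPZero [2] with effective rank $\Lambda/\beta$. Their result needs the bound $H$ only for the average loss, whereas ours needs it for each record.

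The budget enters part 3 only through $k$. The counting bound of [1, Cor. 1], which needs no smoothness, grows as $\sqrt{b/s}$.

### 4.4 Scope of the guarantees

Condition (2) cannot simply be dropped. Take $\tau=0$ and $\ell(x,z)=\langle x,z\rangle$. The all-zero dataset never accepts, while a dataset with one nonzero record accepts half the time. Flat losses are also the obstruction used in [4].

Theorem 2 does not cover exact-match accuracy, which is the objective in the experiments of [1], or majority votes. It assumes exact Gaussian sampling, and it requires the intermediate models to stay hidden.

## 5 Conclusion

For exact loss comparisons, publishing both the seed and the trace forces a large $\delta$, already in mean estimation. Under smoothness and curvature, a standard evolution strategy can instead publish its trace and final model with differential privacy, and in high-dimensional mean estimation it is nearly optimal. Whether the same holds for population methods such as CMA-ES remains open.

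## A Theoretical Background

Besides the Brunn–Minkowski, Paley–Zygmund and Ville inequalities, we use the following results.

**Gaussian tails.** A standard normal $g$ satisfies $P(|g|>t)\le e^{-t^2/2}$. For $\xi\sim\mathcal N(0,I)$ and symmetric $B$, by [17, Example 2.12],
$$P\big(\xi^\top B\xi-\operatorname{tr}B>2\|B\|_F\sqrt t+2\|B\|t\big)\le e^{-t}.\tag{3}$$

**Šidák's inequality [18].** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

**Advanced composition [19].** For every $\delta'>0$, an adaptive composition of $l$ mechanisms that are each $(\varepsilon_0,\delta_0)$-DP is
$$\big(\varepsilon_0\sqrt{2l\ln(1/\delta')}+l\varepsilon_0(e^{\varepsilon_0}-1),\ l\delta_0+\delta'\big)\text{-DP}.$$

## B Proof of Theorem 1

Let $y$ be uniform in the cube $Q=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$. Independently, let $v$ be uniform in $\{\pm\frac1{2s\sqrt d}\}^d$. Let $D$ consist of $s$ copies of $y$, and obtain $D'$ by replacing one copy with $y+sv$. All records lie in the unit ball, and the two means are $y$ and $y+v$. Set
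$$\lambda=\frac1{\sqrt{2\ln(2+b/d)}},\qquad \nu=\min\Big\{15\alpha,\frac{\lambda d}{4s}\Big\},\qquad r=\frac{\nu}{\lambda d^{3/2}}\le\frac1{4s\sqrt d}.$$

**Cells.** The difference $\widehat L(x)-\widehat L(x')$ is an affine function of the mean. For a fixed seed, the means producing a given trace therefore form a convex cell $P$. It is defined by at most $b$ constraints $\langle a_j,y\rangle\le t_j$, possibly strict, with unit vectors $a_j$.

Call $P$ *accurate* if at least half the volume of $P\cap Q$ lies within $\alpha$ of the output on $P$. The algorithm succeeds with probability at least $2/3$, so the cell of $y$ is accurate with probability at least $1/3$ over $(\omega,y)$. Comparing with the volume of a ball of radius $\alpha$, every accurate cell satisfies
$$|P\cap Q|^{1/d}\le2\alpha\sqrt{2\pi e/d}\le9\alpha/\sqrt d .$$

**Volume near the boundary.** Define
$$P^\circ=\Big\{y:\ \langle a_j,y\rangle<t_j-r\ \ \forall j,\ \ \|y\|_\infty\le\tfrac1{2\sqrt d}-r\lambda\Big\},$$
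$$W=\{g:\ |\langle a_j,g\rangle|\le1\ \ \forall j,\ \ \|g\|_\infty\le\lambda\}.$$
By Šidák's inequality, the $\mathcal N(0,\lambda^2I)$ measure of $W$ is at least
$$0.68^d\Big(1-\frac1{2+b/d}\Big)^b\ge(0.68/e)^d.$$
The density of this Gaussian is at most $(2\pi\lambda^2)^{-d/2}$, so $|W|^{1/d}\ge0.6\lambda$.

We have $P^\circ+rW\subseteq P\cap Q$. If $P^\circ$ is nonempty, Brunn–Minkowski gives $|P^\circ|^{1/d}\le|P\cap Q|^{1/d}-0.6r\lambda$. Every accurate cell of positive volume thus has
$$\frac{|P^\circ|}{|P\cap Q|}\le e^{-\nu/(15\alpha)}\le1-\frac{\nu}{30\alpha}.$$

The point $y$ violates the sup-norm condition in $P^\circ$ with probability at most $2\nu$. Hence some constraint of its cell has $\langle a_j,y\rangle\ge t_j-r$ with probability at least
$$\frac\nu{90\alpha}-2\nu\ge\frac\nu{180\alpha}.$$

**Crossing.** Condition on such a pair $(\omega,y)$ and fix such a $j$. A Rademacher sum of unit variance has fourth moment at most $3$. By Paley–Zygmund and symmetry, it exceeds $1/2$ with probability at least $3/32$. So with at least this probability, $\langle a_j,v\rangle>\frac1{4s\sqrt d}\ge r$, and $y+v\notin P$.

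The two traces therefore differ with probability at least $\nu/(1920\alpha)$. Some fixed $(y,v)$ attains this probability over $\omega$, which proves (1).

For that pair, the event $\{(\omega,c):c\ne c(\omega,D')\}$ has probability zero under $D'$. Its probability under $D$ is the left side of (1), which is therefore at most $\delta$. ∎

## C Proof of Theorem 2

Fix neighbors with empirical losses $F$ and $F'=F+h$. Then $\|\nabla h\|\le G/s$ and $-\frac2sH\preceq\nabla^2h\preceq\frac2sH$. Put
$$R=\sqrt{2k},\qquad\theta=\frac{G}{s\Gamma\sigma_0}\le\frac1{C_1k^{5/2}}.$$
The constants $C$ and $C_2$ below do not depend on $C_0$ or $C_1$, which are taken large enough. Since $\Gamma\le\frac32\Lambda$, condition (2) implies $\Lambda\ge R^2\beta$.

Define the margin and the acceptance probability by
$$m_F(x,\sigma,\xi)=F(x)-F(x+\sigma\xi)-\tau\sigma^2,\qquad p_F(x,\sigma)=P_\xi(m_F>0).$$

### C.1 Single mutations

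Fix a base point $o$, and write $\nabla F(o)=\gamma u$ with $\gamma\ge0$ and $\|u\|=1$. Call $\xi$ *typical at $x$* if:

- $|\langle\xi,v\rangle|\le R\|v\|$ for each $v\in\{u,\nabla F(x),\nabla h(x)\}$;
- $\xi^\top H\xi\le4\Lambda$;
- $\tau+\frac12\xi^\top A\xi\ge\Gamma/2$.

Any symmetric matrix between $-H$ and $H$ equals $H^{1/2}BH^{1/2}$ for some $B$ with $\|B\|\le1$. In particular, $\|A\|_F$ and $\|H\|_F$ are at most $\sqrt{\beta\Lambda}$. By (2) and (3), a mutation is atypical with probability at most $5e^{-k}$.

Let $\xi$ be typical at $x$, and let $\sigma\le G/\Lambda$. Taylor's formula gives
$$m_F(x,\sigma,\xi)\le-\sigma\langle\nabla F(x),\xi\rangle-\sigma^2\Gamma/2,\quad\text{and likewise for }F',\tag{4}$$
$$\|\nabla F(y+\sigma\xi)-\nabla F(y)\|\le2\sigma\sqrt{\beta\Lambda}\quad\text{for every }y,\tag{5}$$
$$|h(x+\sigma\xi)-h(x)|\le(R+4)\sigma G/s.\tag{6}$$
By (4), every acceptance probability is at most $\frac12+5e^{-k}\le\frac34$. Also by (4), a typical mutation that is accepted under $F$ or $F'$ satisfies
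$$\sigma\Gamma/2<R\big(\|\nabla F(x)\|+G/s\big).\tag{7}$$

For the rest of this subsection, assume that $\gamma\ge\sigma_0\Gamma/(8R)$. Define
$$\sigma_*=\min\Big\{\frac{8R\gamma}\Gamma,\frac G\Lambda\Big\}\ge\sigma_0,\qquad w=\frac{4R\sigma_*G}s,\qquad\rho=\frac w{\gamma\sigma_0}\le64k\theta .$$
By (2) and the bound on $\theta$,
$$R\beta\sigma_*\le\sigma_*\sqrt{\beta\Lambda}\le\frac\gamma{100k},\qquad \frac Gs\le\frac\gamma2.\tag{8}$$
Moreover, $kR\rho\le91/C_1$ is as small an absolute constant as we need.

Call $x$ *regular* if $\|\nabla F(x)-\gamma u\|\le\gamma/8$. By (7) and (8), a typical mutation accepted at a regular point, under either loss, has $\sigma\le\sigma_*$.

**Lemma 1 (Near ties).** *Let $x$ be regular, $\sigma_0\le\sigma\le\sigma_*$ and $a\ge0$. The probability that $\xi$ is typical at $x$ and $|m_F(x,\sigma,\xi)|\le a$ is at most $2a/(\gamma\sigma)$. If $a\le\gamma\sigma/R$, it is also at most*
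$$C_2\,\frac{Ra}{\gamma\sigma}\,p_F(x,\sigma),$$
*for an absolute constant $C_2\ge1$.*

*Proof.* Write $\xi=\zeta-tu$ with $\zeta\perp u$, and condition on $\zeta$. Let $J\subseteq[-R,R]$ be the set of $t$ for which the event holds. Suppose that it contains a point $t_0$.

For $|t-t_0|\le2R$, inequality (5) at $t_0$, smoothness and (8) give
$$\|\nabla F(x+\sigma\xi)-\nabla F(x)\|\le2\sigma\sqrt{\beta\Lambda}+2R\beta\sigma\le\gamma/25.$$
On this interval, therefore, $\partial_tm_F=\sigma\langle\nabla F(x+\sigma\xi),u\rangle\ge\gamma\sigma/2$. So $J$ has diameter at most $4a/(\gamma\sigma)$, which gives the first bound.

Now let $a\le\gamma\sigma/R$. Then $J\subseteq[t_0-4/R,t_0+4/R]$, and $m_F>0$ on $(t_0+2/R,t_0+4/R]$. Since $|t_0|\le R$, the Gaussian density varies by a bounded factor on $[t_0-4/R,t_0+4/R]$. Comparing the lengths of the two sets and averaging over $\zeta$ gives the second bound. ∎

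### C.2 One block

A *state* consists of the trace so far and the current point.

**Lemma 2.** *Let $\varepsilon_0=Ck^{5/2}\theta$ and $\delta_0=Cb2^{-k}$, and let $S$ be a measurable set of states. Then $P_F(E)\le e^{\varepsilon_0}P_{F'}(E)+\delta_0$ for each of the following events $E$. In (i)–(iii), both runs continue from the same arbitrary state.*

- *(i) A $k$-th further acceptance occurs, and the state just after it is in $S$.*
- *(ii) Fewer than $k$ further acceptances occur.*
- *(iii) The number of further acceptances is in $[k,2k)$, and the final state is in $S$.*
- *(iv) The whole run, including its random initialization, has fewer than $k$ acceptances and ends in $S$.*

*Proof.* Let the base point $o$ be the current point in (i)–(iii), and $x_{\rm init}$ in (iv).

**Step 0: small gradients.** Suppose that $\gamma<\sigma_0\Gamma/(8R)$, and give both runs the same mutations. If these are all typical, then (5) bounds the gradient of $F$ at the starting point by $\gamma+2\sigma_0\sqrt{\beta\Lambda}$. Inequality (7) then fails for every $\sigma\ge\sigma_0$, so both runs reject everything. They thus coincide except with probability $5(b+1)e^{-k}$.

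From now on, $\gamma\ge\sigma_0\Gamma/(8R)$.

**Step 1: paths.** A *path* consists of the new trace bits $c$, the starting point $x_0$, and the accepted points $x_1,\dots,x_n$. It ends at the $k$-th acceptance in (i), and at time $b$ otherwise. Paths in $E$ have $n<2k$. Membership in $E$ depends only on $(c,x_n)$, and in (ii) only on $c$.

The trace determines all step sizes. Let $\bar\sigma_j$ be the step size of the $j$-th acceptance, and put
$$m_j=F(x_{j-1})-F(x_j)-\tau\bar\sigma_j^2.$$
The *moves* of a path are $x_{j-1}\to x_j$ for $1\le j\le n$. In (iv) there is also the move $j=0$, with $x_{-1}=o$ and $\bar\sigma_0=\sigma_0$.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $x_{j(i)}$ be the current point at step $i$. A path has density
$$q_F=\prod_{\text{moves }j}\varphi_{\bar\sigma_j}(x_j-x_{j-1})\ \prod_{j=1}^n\mathbf 1\{m_j>0\}\prod_{i:\,c_i=0}\big(1-p_F(x_{j(i)},\sigma_i)\big).\tag{9}$$

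**Step 2: most paths are good.** Put $a_0=\gamma\sigma_0/(15C_2R)$. Call a path in $E$ with $q_F>0$ *good* if:

- (G1) the mutation $(x_j-x_{j-1})/\bar\sigma_j$ of each move is typical at $x_{j-1}$;
- (G2) $\sum_{i:c_i=0}p_F(x_{j(i)},\sigma_i)\le6k$;
- (G3) in cases (i) and (iii), $M:=m_1+\dots+m_n\ge ka_0/2$.

Under (G1), induction using (5), (7) and (8) shows that each move has $\bar\sigma_j\le\sigma_*$ and changes $\nabla F$ by at most $\gamma/(50k)$. There are fewer than $2k$ moves. Hence every point within $3\sigma_0$ of some $x_j$ is regular.

Condition (G1) fails with probability at most $5(b+1)e^{-k}$.

For (G2), let $p_i$ be the conditional acceptance probability at step $i$. The running product of the factors $e^{p_i/2}2^{-c_i}$ is a supermartingale, because $e^{p/2}(1-p/2)\le1$. If (G2) fails on $E$, this product reaches $e^{3k}4^{-k}\ge2^k$. By Ville's inequality, that has probability at most $2^{-k}$.

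For (G3), call an acceptance *weak* if the current point is regular, the mutation is typical, and the margin is at most $a_0$. By Lemma 1, step $i$ is a weak acceptance with conditional probability at most $p_i/15$. Therefore
$$16^{\#\text{weak acceptances}}\ 2^{-\#\text{acceptances}}$$
is a supermartingale. If (G1) holds and (G3) fails, more than half of the first $k$ acceptances are weak, so this process reaches $2^k$. That has probability at most $2^{-k}$.

The paths in $E$ that are not good thus have total probability at most $Cb2^{-k}$.

**Step 3: moving a good path.** In (i) and (iii), let $\eta=nw/M$; by (G3), $\eta\le60C_2R\rho\le\frac12$. In (ii) and (iv), let $\eta=0$. For $0\le j\le n$, define
$$e_j=\begin{cases}-jw+\eta\,(m_1+\dots+m_j)&\text{in (i), (ii), (iii)},\\ (n-j)\,w&\text{in (iv)}.\end{cases}$$
In (iv), also set $e_{-1}=t_{-1}=0$. In all cases,
$$|e_j|\le2kw,\qquad\sum_{\text{moves }j}|e_j-e_{j-1}|\le4kw .$$

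At regular points, $\partial_uF\ge7\gamma/8$. So there is a unique $t_j\in[-\sigma_0,\sigma_0]$ with
$$F(\tilde x_j)=F(x_j)+e_j,\qquad\text{where }\tilde x_j=x_j+t_ju,\tag{10}$$
and it satisfies $|t_j|\le3k\rho\sigma_0<\sigma_0$.

We map the path to $(c,\tilde x_0,\dots,\tilde x_n)$. The map fixes $x_0$ in (i)–(iii), and fixes $x_n$ in (i), (iii) and (iv). The image therefore lies in $E$.

We also need to bound the increments of $t_j$. Write $t_j=e_j/g_j$, where $g_j\ge7\gamma/8$ is the mean of $\partial_uF$ on the segment $[x_j,\tilde x_j]$. For $j\ge1$,
$$|g_j-g_{j-1}|\le2\beta\sigma_0+\frac{\gamma}{50k}\le\frac{\gamma}{25k}.$$
Hence $|t_j-t_{j-1}|\le(2|e_j-e_{j-1}|+w)/\gamma$. The same bound is immediate for the move $j=0$. Summing gives
$$\sum_{\text{moves }j}|t_j-t_{j-1}|\le10k\rho\sigma_0.\tag{11}$$

**Step 4: comparing densities.** We compare the three products in (9) with those for the moved path under $F'$.

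*Gaussian factors.* The mutation of move $j$ changes by $\lambda_ju$, where $\lambda_j=(t_j-t_{j-1})/\bar\sigma_j$. By (G1) and (11), the logarithm of the first product falls by at most
$$\sum_j\big(R|\lambda_j|+\lambda_j^2/2\big)\le20kR\rho.$$

*Acceptances.* Under $F$, the moved path has margins
$$m_j+e_{j-1}-e_j=(1-\eta)m_j+w>w.$$
By (6) and $\|\nabla h\|\le G/s$, we have $|h(\tilde x_j)-h(\tilde x_{j-1})|\le(R+6)\sigma_*G/s\le w$. All its margins under $F'$ are therefore positive.

*Rejections.* Consider a rejection at $x_j$ with step size $\sigma$. Put $p=p_F(x_j,\sigma)$ and $p'=p_{F'}(\tilde x_j,\sigma)$.

Let $\xi$ be typical at both $x_j$ and $\tilde x_j$, and accepted at $\tilde x_j$ under $F'$. Since $\tilde x_j$ is regular, this requires $\sigma\le\sigma_*$. Then (6) gives $m_F(\tilde x_j,\sigma,\xi)>-w$. Integrating (5) along $[x_j,\tilde x_j]$ gives
$$|m_F(\tilde x_j,\sigma,\xi)-m_F(x_j,\sigma,\xi)|\le|t_j|\,\frac{\gamma}{50k}\le w.$$
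Thus $m_F(x_j,\sigma,\xi)>-2w$. Lemma 1 with $a=2w$ now yields
$$p'\le(1+2C_2R\rho)\,p+10e^{-k}.$$

Since $p'\le3/4$, we have $\ln\frac{1-p}{1-p'}\le4\max\{p'-p,0\}$. By (G2), the logarithm of the third product falls by at most $48C_2kR\rho+40be^{-k}$.

**Step 5: change of variables.** Fix $c$ and the endpoints that the map preserves. This fixes $\eta$, because $M=F(x_0)-F(x_n)-\tau\sum_{j=1}^n\bar\sigma_j^2$. The partial sums of the margins telescope in the same way, so (10) becomes
$$F(\tilde x_j)=(1-\eta)F(x_j)+\text{const}_j .$$
Each remaining $\tilde x_j$ is thus a function of $x_j$ alone. It is locally $C^1$ by the implicit function theorem.

The map is injective on good paths. Indeed, two preimages of $\tilde x_j$ lie within $2\sigma_0$ of each other on a line parallel to $u$, and they have the same value of $F$. But $F$ is strictly increasing along that segment.

The map $x_j\mapsto\tilde x_j$ preserves the component orthogonal to $u$. By smoothness and (8), its Jacobian determinant is
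$$(1-\eta)\frac{\partial_uF(x_j)}{\partial_uF(\tilde x_j)}\ \ge\ (1-\eta)\Big(1-\frac{8\beta|t_j|}{7\gamma}\Big)\ \ge\ (1-\eta)(1-\rho).$$
The full Jacobian is therefore at least $e^{-CkR\rho}$.

Integrate over the good paths, then over the preserved endpoint where it is random, and sum over $c$. With Steps 2 and 4, this gives
$$P_{F'}(E)\ \ge\ e^{-CkR\rho-40be^{-k}}\big(P_F(E)-Cb2^{-k}\big).$$
Since $kR\rho\le91k^{5/2}\theta$ and $e^{-t}\ge1-t$, the lemma follows. ∎

### C.3 Composition

Let $Z_0$ be the initial state. For $l\ge1$, let $Z_l$ be the state just after acceptance number $lk$, or $\perp$ if there is none. This is a Markov chain, and the law of $Z_0$ does not depend on the data. By Lemma 2(i) and (ii), which also hold with $F$ and $F'$ exchanged, each transition is $(\varepsilon_0,2\delta_0)$-DP.

Apply advanced composition with $\delta'=e^{-k}$. For each $l\le\min\{K,b\}/k$, the state $Z_l$ is $(\varepsilon_1,\delta_1)$-DP, where
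$$\varepsilon_1=\varepsilon_0\sqrt{2K}+2K\varepsilon_0^2,\qquad\delta_1=2b\delta_0+e^{-k}.$$

Fix a set $S$ of final states. Let $\psi_F(Z)\in[0,1]$ be the probability of event (iii) from state $Z$, with $\psi_F(\perp)=0$. A run with $N\ge k$ acceptances has exactly one $l\ge0$ with $N-lk\in[k,2k)$. Hence
$$P_F\big((c,\widehat x)\in S\big)=P_F(\text{event (iv)})+\sum_{0\le l<\min\{K,b\}/k}\mathbb E_F\,\psi_F(Z_l),$$
and the same identity holds for $F'$.

Lemma 2(iv) bounds the first term. By Lemma 2(iii) and the privacy of $Z_l$,
$$\mathbb E_F\psi_F(Z_l)\le e^{\varepsilon_0}\,\mathbb E_F\psi_{F'}(Z_l)+\delta_0\le e^{\varepsilon_0+\varepsilon_1}\,\mathbb E_{F'}\psi_{F'}(Z_l)+e^{\varepsilon_0}\delta_1+\delta_0 .$$
Summing over $l$ shows that $(c,\widehat x)$ is $(\varepsilon_0+\varepsilon_1,\ Cb^32^{-k})$-DP. For large enough $C_1$ and $C_0$, these parameters are at most $\varepsilon$ and $\delta$. ∎

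## D Proofs of the Corollaries

Write $F=\widehat L$. At the current point $x$, let $\gamma=\|\nabla F(x)\|$, and let $t$ be the standard normal component of $\xi$ along $-\nabla F(x)$. Except with probability $e^{-k}$ we have $\xi^\top H\xi\le4\Lambda$, and then
$$F(x)-F(x+\sigma\xi)\ge\sigma\gamma t-2\sigma^2\Lambda.\tag{12}$$

### D.1 Proof of Corollary 1

Here $\Gamma=\mu d/2$, so the condition on $d$ is exactly (2). Also $G/(\Gamma\sigma_0)=60\kappa/\alpha$. Part 1 is therefore Theorem 2 with $K=b$.

For part 2, let $\Delta=F(x)-\min F$ and $r=\sqrt{2\mu\Delta}/(40\Lambda)$. Strong convexity gives $\gamma\ge40\Lambda r$. The quantity $r$ never increases, and $r\le\sigma_0$ implies $\Delta\le\alpha^2G^2/\mu$.

The function $\sqrt\Delta$ is $\sqrt{\beta/2}$-Lipschitz. Except with probability $e^{-k}$ we have $\|\xi_0\|\le2\sqrt d$, and then $\Delta\le4G^2/\mu$ at $X_0$. Condition on such an $X_0$. Then $2r\le G/\Lambda$ throughout the run.

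Let $\sigma$ be the next step size and $p$ its acceptance probability. By (12), if $\sigma\le8r$, then $p\ge P(t>0.4)-e^{-k}\ge0.3$.

Put $\hat r=\max\{r,\sigma_0/2\}$ and $V=1+80000\kappa d$, and define
$$\Phi=\Big|\log_2\frac\sigma{2\hat r}\Big|+V\log_2\frac{2\hat r}{\sigma_0}\ \ge\ 0 .$$
We account first for the update of $\sigma$, and then for that of $\hat r$. A fall of $\log_2\hat r$ lowers $\Phi$ by at least $V-1$ times that fall. While $r>\sigma_0$, there are three cases.

- **$\sigma\le r$.** An acceptance lowers the first term by $1$, and a rejection raises it by at most $1/4$. Since $p\ge0.3$, the expected change of $\Phi$ is at most $-1/8$.

- **$p\le0.1$.** Then $\sigma>8r>8\sigma_0$. A rejection lowers the first term by $1/4$, and an acceptance raises it by at most $1$. The expected change is again at most $-1/8$.

- **$\sigma>r$ and $p>0.1$.** Take $o=x$ in Appendix C.1. Some typical mutation is accepted, so (4) gives $\sigma<2R\gamma/\Gamma$, and Lemma 1 applies. Its first bound shows that the margin exceeds $\gamma\sigma/50$ with probability at least $0.1-0.04-5e^{-k}\ge0.05$. Such a step lowers $\Delta$ by at least $\Delta/(1000\kappa d)$, and so lowers $\log_2\hat r$ by at least $1/(2000\kappa d)$. The expected change of $\Phi$ is at most $1-2=-1$.

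Initially $\Phi\le C\kappa d\ln(2/\alpha)$. By optional stopping, the run continued without a budget reaches $r\le\sigma_0$ in expected time at most $8$ times this value. Markov's inequality gives part 2. ∎

### D.2 Proof of Corollary 2

Here $\Gamma\ge\Lambda/2$, so (2) holds. Each acceptance lowers $F\in[0,1]$ by more than $\Lambda\sigma_0^2$, so we may take $K=9\Lambda/\alpha^2$. Also $G/(\Gamma\sigma_0)\le6G/\alpha$. Theorem 2 gives part 1 for each fixed $T\ge1$, and $X_0$ does not depend on the data. Mixing over $T$ preserves the guarantee.

Suppose that $\gamma>\alpha=3\sigma_0\Lambda$. By (12), the next step is accepted with probability at least $P(t>1)-e^{-k}\ge0.1$. The expected number of times $i<b$ with $\|\nabla F(X_i)\|>\alpha$ is therefore at most $10K\le b/10$. This proves part 2.

For part 3, the output laws on neighbors are within $e^\varepsilon-1+\delta\le2\varepsilon+\delta$ in total variation. Replace $z_i$ by an independent copy in the training set. This changes $\mathbb E\,\ell(X_T,z_i)$ by at most $2\varepsilon+\delta$, and turns it into $\mathbb E\,L(X_T)$. Averaging over $i$ completes the proof. ∎
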